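\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Difference-in-Differences with Common Shocks:\\ How Much Do We Need to Derive the Limit Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main result of \citet{Ferman}, which describes the limit distributions of the difference-in-differences (DID) estimator and of its cluster-robust $t$-statistic under local-to-zero common shocks. An exact identity reduces the estimator to one application of the central limit theorem for iid vectors, and the triangle inequality removes the common shocks from the standard error. The proof needs no conditioning, no central limit theorem with a random number of terms, and no expansion of the squared residuals in the factor loadings. It also shows that finite means are enough for the loadings, and it corrects two constants in the original statement.
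\end{abstract}

\noindent{\it Keywords:} common shocks; cluster-robust inference; factor loadings

\noindent{\it JEL Codes:} C12; C21; C23

\section{Introduction}

Standard errors in difference-in-differences (DID) studies are usually clustered by unit, following \citet{Arellano} and \citet{BDM}. The cluster-robust variance estimator (CRVE) then accounts for dependence over time, but not for shocks that reach many units at once. \citet{Ferman} quantifies the cost of this omission in a factor model with $N$ units and common shocks of order $N^{-1/2}$. His main result, Proposition 2.1, says that under the null the $t$-statistic converges to a standard normal variable plus an independent term, which is determined by the shocks and by the gap in mean exposure between treated and control units.\footnote{All references to that paper, including the corrections below, concern the draft of September 5, 2022.}

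We prove this result from two observations. First, the scaled estimation error is exactly the inner product of two vectors. One consists of the common shock and a normalized sum of $N$ iid terms, and the other converges to a constant. Second, a sample standard deviation is a seminorm, so the common shocks can move it by no more than their own size. After that, only the law of large numbers, one central limit theorem and Slutsky's lemma are needed.

The closest earlier work is Ferman's own proof, which is the only proof of the proposition we know of. We take from it the model and the reduction to post-pre differences. The devices that we substitute for its remaining steps are classical, and our contribution is to show that they suffice.\footnote{Writing group sums as full-sample sums weighted by treatment indicators is standard in influence-function calculations for DID; see, for example, \citet{SZ}. The seminorm property of the standard deviation is well known \citep[see, e.g.,][]{Rieffel}, and bounds in the empirical $L^2$ norm are routine in consistency proofs for variance estimators \citep[e.g.,][]{DML}. \citet{Andrews} gives a general theory of regression with common shocks that works conditionally on the shocks. We use no result from these papers.}

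Section \ref{problem} states the result and compares the two arguments, and Section \ref{conclusion} concludes. The whole proof is in Appendix \ref{mainproof}.

\section{The Inference Problem}\label{problem}

We describe the model in Section \ref{setting} and state the result in Section \ref{asymptotic}. In Section \ref{existing}, we explain which steps of the existing proof are no longer needed.

\subsection{Setting}\label{setting}

Units $j=1,\dots,N$ are observed in periods $t=1,\dots,T$. Those with $D_j=1$ are treated after period $t^\ast$, where $1\le t^\ast<T$, and those with $D_j=0$ are never treated. Observed outcomes are
\begin{equation}\label{model}
Y_{jt}=\theta_j+\gamma_t+\lambda_t\mu_j+\epsilon_{jt}+\alpha_{jt}D_j1\{t>t^\ast\}.
\end{equation}
The row vector $\lambda_t$ contains $F$ common shocks, and the column vector $\mu_j$ contains the loadings of unit $j$. The effects $\theta_j$ and $\gamma_t$ are unrestricted, and $T$, $t^\ast$ and $F$ are fixed.

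For a series $A_t$, let $\nabla A$ be its average over $t>t^\ast$ minus its average over $t\le t^\ast$. We set $\alpha_{jt}=0$ for $t\le t^\ast$, so that $\nabla\alpha_j$ is the average post-treatment effect on unit $j$. The target parameter is $\alpha=\E[\nabla\alpha_j\mid D_j=1]$. For $w\in\{0,1\}$, let $\mu^e_w=\E[\mu_j\mid D_j=w]$. The assumptions are those of \citet{Ferman}.

\begin{ass}[sampling]\label{sampling}\normalfont
The vectors $(D_j,\mu_j,\{\epsilon_{jt}\}_{t\le T},\{\alpha_{jt}\}_{t>t^\ast})$, $j\ge1$, form an iid sequence that is independent of the common shocks. These vectors and the shocks have finite variances, and $c=\Pr(D_j=1)$ lies in $(0,1)$.
\end{ass}

\begin{ass}[parallel trends]\label{trends}\normalfont
$\E[\nabla\epsilon_j\mid D_j]=0$ and $\E[\nabla\lambda](\mu^e_1-\mu^e_0)=0$.
\end{ass}

\begin{ass}[local-to-zero shocks]\label{local}\normalfont
$\lambda_t=\xi_t/\sqrt N$, where $\{\xi_t\}_{t\le T}$ does not depend on $N$.\footnote{It makes no difference to require only that the law of $\{\xi_t\}$ be the same for all $N$. By independence, that law and the law of one unit determine the distribution of the statistics below.}
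\end{ass}

Let $\mathcal I_w=\{j\le N:D_j=w\}$ and $N_w=|\mathcal I_w|$. For unit-level data $x=(x_1,\dots,x_N)$, denote the mean and the standard deviation in group $w$ by
\[
m_w(x)=\frac1{N_w}\sum_{j\in\mathcal I_w}x_j,
\qquad
s_w(x)=\Big[\frac1{N_w}\sum_{j\in\mathcal I_w}\big(x_j-m_w(x)\big)^2\Big]^{1/2}.
\]
The DID estimator and the unit-level CRVE are
\begin{equation}\label{estimators}
\hat\alpha=m_1(\nabla Y)-m_0(\nabla Y),
\qquad
\hat v=\frac{s_1(\nabla Y)^2}{N_1}+\frac{s_0(\nabla Y)^2}{N_0}.
\end{equation}
These are the expressions that Ferman works with.\footnote{Appendix \ref{twfe} recalls why they agree with the two-way fixed effects regression. A degrees-of-freedom factor tending to one changes nothing below. The statistics may be defined arbitrarily when a group is empty or when we would divide by $\hat v=0$, because these events have vanishing probability wherever they matter.} Finally, define
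\[
u_j=\nabla\epsilon_j+(\nabla\alpha_j-\alpha)D_j,\qquad
\sigma^2_\epsilon(w)=var(u_j\mid D_j=w),\qquad
\Lambda_\epsilon=\frac{\sigma^2_\epsilon(1)}{c}+\frac{\sigma^2_\epsilon(0)}{1-c}.
\]
Assumption \ref{trends} and the definition of $\alpha$ give $\E[u_j\mid D_j]=0$.

\subsection{Asymptotic distribution}\label{asymptotic}

\begin{prop}\label{main}
Let outcomes be given by \eqref{model}, and let Assumptions \ref{sampling} to \ref{local} hold. As $N\to\infty$, we have $N\hat v\xrightarrow{p}\Lambda_\epsilon$ and
\begin{equation}\label{limit}
\sqrt N(\hat\alpha-\alpha)\dto
\nabla\xi(\mu^e_1-\mu^e_0)+\frac{\sigma_\epsilon(1)}{\sqrt c}Z_1+\frac{\sigma_\epsilon(0)}{\sqrt{1-c}}Z_0,
\end{equation}
with $Z_1$ and $Z_0$ standard normal, independent of each other and jointly independent of $\nabla\xi$. If $\Lambda_\epsilon>0$, then also
\begin{equation}\label{tlimit}
\frac{\hat\alpha-\alpha}{\sqrt{\hat v}}\dto Z+V,
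\qquad
V=\frac{\nabla\xi(\mu^e_1-\mu^e_0)}{\sqrt{\Lambda_\epsilon}},
\end{equation}
with $Z$ standard normal and independent of $V$.
\end{prop}

The proof is in Appendix \ref{mainproof}. When $\alpha=0$, the left side of \eqref{tlimit} is the usual $t$-statistic. The condition $\Lambda_\epsilon>0$ is implicit in the original statement, since $V$ is otherwise undefined. Because a sum of independent normal variables is normal, Ferman's Corollary 2.1 follows at once.

\begin{cor}
In the setting of Proposition \ref{main}, suppose that $\alpha=0$, $\Lambda_\epsilon>0$ and $\nabla\xi(\mu^e_1-\mu^e_0)\sim N(0,\Lambda_\lambda)$. Then $\hat\alpha/\sqrt{\hat v}\dto N(0,1+\Lambda_\lambda/\Lambda_\epsilon)$.
\end{cor}

\begin{remark}\normalfont
\citet{Ferman} prints $1/c$ and $1/(1-c)$ where \eqref{limit} has $1/\sqrt c$ and $1/\sqrt{1-c}$. The square roots are necessary. Take $c=1/2$, no common shocks, no treatment effects, and $\nabla\epsilon_j$ standard normal and independent of $D_j$. Given the assignments, $\sqrt N\hat\alpha$ is centered normal with variance $N/N_1+N/N_0$, which tends to $4$. The printed limit has variance $8$. Ferman's limit for the $t$-statistic has the correct constants, so his conclusions about over-rejection are unaffected.
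\end{remark}

\begin{remark}\normalfont
The proof does not use the second half of Assumption \ref{trends}, or any moment of the shocks. In Appendix \ref{moments}, we show that the loadings need only have finite means. This much is required for $\mu^e_1$ and $\mu^e_0$ to be defined.
\end{remark}

\subsection{The existing proof and the steps we avoid}\label{existing}

The proof in Appendix A.1.1 of \citet{Ferman} splits the estimation error into five terms and discards two. It then applies a central limit theorem to each of $N_1^{-1/2}\sum_{j\in\mathcal I_1}u_j$ and $N_0^{-1/2}\sum_{j\in\mathcal I_0}u_j$, and joins the limits by asserting that the two sums are independent. These sums have random lengths, and the constraint $N_1+N_0=N$ can make them dependent.\footnote{Let $N\ge3$ be odd, and let $u_j=\pm1$ with equal probabilities, independently of $D_j$. Each sum vanishes with positive probability. They never vanish together, because one of them has an odd number of terms.} That route can be completed by conditioning on the assignment sequence, applying the two limit theorems along almost every realization, and integrating.

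We instead sum the vectors $(D_ju_j,(D_j-1)u_j)$ over all $N$ units. These vectors are iid, and the product of their two coordinates is zero. One ordinary central limit theorem therefore delivers $Z_1$, $Z_0$ and their independence. We also leave the loadings uncentered, so there are no remainder terms to discard.

For the CRVE, the existing proof writes out the residuals and expands their mean square as
\[
\nabla\lambda\,var(\mu_j\mid D_j=w)\,\nabla\lambda'+\sigma^2_\epsilon(w)+o_p(1).
\]
It then drops the first term. Verifying this expansion involves the sample covariance matrix of the loadings and their sample covariances with $u_j$, neither of which appears in the result. We replace the expansion by the inequality $|s_w(x+y)-s_w(x)|\le s_w(y)$. This is also why our argument extends to loadings with infinite variance, for which the expansion is undefined.

\section{Concluding Remarks}\label{conclusion}

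The proof shows directly why the CRVE misses the common shocks. They perturb each unit's outcome by an amount of order $N^{-1/2}$. The $t$-statistic multiplies the difference in group means by $\sqrt N$, so the perturbation survives in the numerator. The group standard deviations enter without that factor, so it disappears from the denominator. What remains is the usual normal limit, shifted by $V$.

\appendix
\section{Appendix}

\subsection{Proof of the main result}

\subsubsection{Textbook facts}

We use three limit theorems (\citealp[Chapters 2 and 3]{Durrett}; \citealp[Chapter 2]{vdV}).

\begin{itemize}
\item \emph{Strong law.} Averages of integrable iid vectors converge almost surely to their mean. In particular, $N_1/N\to c$ and $N_0/N\to1-c$ almost surely. If the pairs $(D_j,x_j)$ are iid and integrable, then $m_w(x)$ is a ratio of two such averages, so it converges almost surely to $\E[x_j\mid D_j=w]$.

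\item \emph{Central limit theorem.} If the vectors $x_j$ are iid with mean zero and finite, possibly singular, covariance matrix $\Sigma$, then $N^{-1/2}\sum_{j\le N}x_j\dto N(0,\Sigma)$.

\item \emph{Slutsky's lemma.} If row vectors $X_N$ converge in distribution to $X$, and column vectors $b_N$ converge in probability to a constant $b$, then $X_Nb_N\dto Xb$.
\end{itemize}

\subsubsection{Proof of Proposition \ref{main}}\label{mainproof}

\begin{proof}
Differencing \eqref{model} gives
\begin{equation}\label{differenced}
\nabla Y_j=\nabla\gamma+\alpha D_j+u_j+N^{-1/2}\nabla\xi\,\mu_j.
\end{equation}

\emph{The estimator.} Let $(S_1,S_0)=N^{-1/2}\sum_{j=1}^N\big(D_ju_j,(D_j-1)u_j\big)$. By \eqref{estimators} and \eqref{differenced},
\begin{equation}\label{identity}
\sqrt N(\hat\alpha-\alpha)=\nabla\xi\,\big[m_1(\mu)-m_0(\mu)\big]+S_1\frac N{N_1}+S_0\frac N{N_0}.
\end{equation}
The summands of $(S_1,S_0)$ are iid with mean zero. Their coordinates have variances $c\,\sigma^2_\epsilon(1)$ and $(1-c)\sigma^2_\epsilon(0)$, and are uncorrelated because $D_j(D_j-1)=0$. Since $\nabla\xi$ is independent of $(S_1,S_0)$, their joint characteristic function factors, and the central limit theorem gives
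\[
(\nabla\xi,S_1,S_0)\dto\big(\nabla\xi,\ \sqrt c\,\sigma_\epsilon(1)Z_1,\ \sqrt{1-c}\,\sigma_\epsilon(0)Z_0\big),
\]
with $\nabla\xi$, $Z_1$ and $Z_0$ mutually independent. By the strong law, the three coefficients in \eqref{identity} converge to $\mu^e_1-\mu^e_0$, $1/c$ and $1/(1-c)$. Slutsky's lemma gives \eqref{limit}.

\emph{The standard error.} The map $s_w$ is the Euclidean norm of a linear function of its argument, and it ignores terms that are constant on $\mathcal I_w$. By \eqref{differenced}, the triangle inequality, and $s_w(x)^2=m_w(x^2)-m_w(x)^2\le m_w(x^2)$,
\begin{equation}\label{triangle}
\big|s_w(\nabla Y)-s_w(u)\big|\le\frac{s_w(\nabla\xi\,\mu)}{\sqrt N}
\le\|\nabla\xi\|\sqrt{\frac{m_w(\|\mu\|^2)}{N}}.
\end{equation}
By the strong law, almost surely the right side tends to zero and $s_w(u)^2=m_w(u^2)-m_w(u)^2$ tends to $\sigma^2_\epsilon(w)$. Hence $N\hat v\to\Lambda_\epsilon$ almost surely, by \eqref{estimators}.

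If $\Lambda_\epsilon>0$, dividing $\sqrt N(\hat\alpha-\alpha)$ by $\sqrt{N\hat v}$ and applying Slutsky's lemma gives \eqref{tlimit}, where
\[
Z=\Lambda_\epsilon^{-1/2}\Big(\frac{\sigma_\epsilon(1)}{\sqrt c}Z_1+\frac{\sigma_\epsilon(0)}{\sqrt{1-c}}Z_0\Big)
\]
is standard normal and independent of $\nabla\xi$, and therefore of $V$.
\end{proof}

\subsection{Case in which the loadings have only finite means}\label{moments}

\begin{prop}
Proposition \ref{main} remains true if we drop the second half of Assumption \ref{trends} and replace the finite variances of the shocks and loadings by the single condition $\E\|\mu_j\|<\infty$.
\end{prop}

\begin{proof}
The only step that needs a new justification is that the right side of \eqref{triangle} tends to zero. We have
\[
\frac{m_w(\|\mu\|^2)}{N}\le m_w(\|\mu\|)\,\frac{\max_{j\le N}\|\mu_j\|}{N}.
\]
Almost surely, both $m_w(\|\mu\|)$ and $M_N=N^{-1}\sum_{j\le N}\|\mu_j\|$ have finite limits. On that event, $\|\mu_N\|/N=M_N-(1-1/N)M_{N-1}\to0$, which implies $\max_{j\le N}\|\mu_j\|/N\to0$.
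\end{proof}

\subsection{Regression form of the estimators}\label{twfe}

For completeness, we check the standard fact that \eqref{estimators} is what one obtains by regressing $Y_{jt}$ on $d_{jt}=D_j1\{t>t^\ast\}$ with unit and period effects, and clustering by unit. Both proofs take these formulas as their starting point.

Let $p=(T-t^\ast)/T$. Partialling the two sets of effects out of $d_{jt}$ leaves $\tilde d_{jt}=(D_j-N_1/N)(1\{t>t^\ast\}-p)$. Since $\sum_t(1\{t>t^\ast\}-p)A_t=Tp(1-p)\nabla A$ for every series $A_t$, any array $A_{jt}$ satisfies
\[
\frac{\sum_t\tilde d_{jt}A_{jt}}{\sum_{k,t}\tilde d_{kt}^{\,2}}=a_j\nabla A_j,
\qquad a_j=\frac{D_j}{N_1}-\frac{1-D_j}{N_0}.
\]
Thus the regression coefficient is $\sum_ja_j\nabla Y_j=\hat\alpha$, and the CRVE is $\sum_ja_j^2(\nabla\hat e_j)^2$, where $\hat e_{jt}$ are the residuals. The normal equations give $\sum_j\nabla\hat e_j=\sum_ja_j\nabla\hat e_j=0$, so $\nabla\hat e_j$ has mean zero in each group. Also, $\nabla Y_j-\nabla\hat e_j=\nabla\hat\gamma+\hat\alpha D_j$ is constant in each group. It follows that $\nabla\hat e_j=\nabla Y_j-m_w(\nabla Y)$ for $j\in\mathcal I_w$, so the CRVE equals $\hat v$.

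\end{document}
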